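# Unbounded Reasoning with Reshuffled Region-based Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based knowledge graph (KG) embeddings encode rules through the arrangement of the regions that represent relations. Pavlović, Sallinger and Schockaert showed that their ReshufflE model can capture any set of closed path rules up to a fixed number of inference steps. We remove the bound on inference. For every such rule base and every $m$, we construct a ReshufflE model that derives all consequences, and nothing else, on every KG without simple paths longer than $m$. For KGs with $n$ entities and relation set $\mathcal R$, dimension $2^{O(|\mathcal R|n^2)}$ suffices. Up to the constant in the exponent, this is optimal among all models with closed convex regions. We also show that ReshufflE can be faithful on all KGs exactly when the path languages of the rule base are regular, and that no convex model with a positive margin goes further. Finally, we answer an open question from the same paper: closed path rules and intersection rules cannot in general be captured together, even for two inference steps.

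## 1 Introduction

A region-based embedding assigns a vector $\tau(e)\in\mathbb R^d$ to every entity of a KG and a region $\eta(r)\subseteq\mathbb R^{2d}$ to every relation. It accepts the triple $(e,r,f)$ when the concatenation $\tau(e)\oplus\tau(f)$ lies in $\eta(r)$. The regions then behave like a rule base: once some triples have been accepted, the geometry may leave no way of rejecting others. In inductive KG completion, regions are learned on one KG and applied to another. We would thus like a single choice of regions to produce exactly the consequences of a rule base, on as many KGs as possible.

The strongest results of this kind that we know of concern ReshufflE (Pavlović, Sallinger and Schockaert 2025; henceforth PSS), whose regions are defined by ordering constraints $e_i\le f_j$. This model is faithful to acyclic and to left-regular sets of closed path rules. For arbitrary sets, the main result of PSS is that inference can be captured up to any fixed number $m$ of steps. Wrong predictions are then only ruled out for the first $m+1$ layers of the Graph Neural Network (GNN) that computes the entity embeddings. At convergence, a model with this guarantee can fail on a KG with four entities, however large $m$ is (Example 1).

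In this paper, we show that ReshufflE can capture *unbounded* inference with arbitrary closed path rules. It is enough to bound either the length of the simple paths in the KG or its number of entities (Proposition 2). The result of PSS follows as a special case. The required dimension is large, but we prove that this holds for every model with closed convex regions, with a matching bound in terms of the number of entities (Proposition 3). We then characterise the rule bases for which no restriction on the KG is needed (Proposition 5). Lastly, we settle the question of PSS about intersection rules (Propositions 7 and 8). Full proofs are in the appendix.

## 2 Related Work

**Region-based Models.** Gutiérrez-Basulto and Schockaert (2018) showed that every finite model of a set of quasi-chained rules, which include closed path rules, has a convex representation. Their regions are built from the KG at hand, whereas ours are fixed before the KG is seen. Later work considered regions that are easier to learn, such as boxes (Abboud et al. 2020), parallelograms (Pavlović and Sallinger 2023) and octagons (Charpenay and Schockaert 2024). Bourgaux et al. (2024) compare the notions of faithfulness used in this literature. More recent studies address the expressivity of convex coordinate-wise models (ICML 2026) and faithful box embeddings for DL-Lite$^{\mathcal H}$, which has no composition (Lourenço et al. 2026). Our lower bounds do not assume that regions are coordinate-wise, or that they have few facets.

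**Rules and Formal Languages.** Closed path rules can be read as context-free productions. Regularity of the resulting languages governs the propagation of selections in chain Datalog (Beeri et al. 1990). It also underlies the restrictions on role inclusions in $\mathcal{SROIQ}$ (Horrocks, Kutz and Sattler 2006; Kazakov 2010). PSS showed that it is necessary for the existence of a rule graph.

We borrow several classical ideas. Our basic construction is a variant of the saturated residual automaton (Denis, Lemay and Terlutte 2002). The packing argument for margins follows the isolated cut-point theorem of Rabin (1963). The dimension bounds use a cancellation property known from utility theory (Dubra, Maccheroni and Ok 2004), and nested counters in the style of Stockmeyer (1974).

## 3 Problem Setting

**Preliminaries.** We fix a finite set $\mathcal R$ of relations. A KG $\mathcal G$ consists of finitely many entities and triples $(e,r,f)$. As in PSS, all KGs are *eq*-complete: there is an additional relation $\mathit{eq}\notin\mathcal R$, whose triples are exactly the loops $(e,\mathit{eq},e)$. Rules and queries do not mention $\mathit{eq}$.

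Paths are directed and may repeat nodes, unless they are called *simple*. The *type* of a path is its sequence of labels with $\mathit{eq}$ deleted. For any labelled graph $\mathcal G$, let $L_{\mathcal G}(a,b)\subseteq\mathcal R^*$ be the set of types of the paths from $a$ to $b$. The empty word is $\varepsilon$.

For $p\ge1$, we write $r_1\cdots r_p\to r$ for the closed path rule
$$r_1(X_1,X_2)\wedge\dots\wedge r_p(X_p,X_{p+1})\to r(X_1,X_{p+1}).$$
Hierarchy rules are the case $p=1$. Given a finite set $\mathcal P$ of such rules, let $L_r$ be the set of words obtained from $r$ by replacing the head of a rule by its body, zero or more times. Induction on derivations gives the standard equivalence
$$\mathcal P\cup\mathcal G\models(a,r,b)\iff L_{\mathcal G}(a,b)\cap L_r\ne\emptyset.\tag{1}$$

**Faithfulness.** Fix a relation embedding $\eta$. An entity embedding $\tau$ *captures* $(e,r,f)$ if $\tau(e)\oplus\tau(f)\in\eta(r)$. It *realises* $\mathcal G$ if it captures all triples of $\mathcal G$, including the $\mathit{eq}$-loops. We say that $\mathcal G$ *forces* a triple if every realisation of $\mathcal G$ captures it.

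**Definition 1.** The embedding $\eta$ is *complete* for $\mathcal P$ if every KG forces all the triples it entails. It is *faithful to $\mathcal P$ on a class $\mathcal C$* of KGs if, in addition, the KGs in $\mathcal C$ force no other triples.

When $\mathcal C$ contains all KGs, this is what PSS call faithfully capturing $\mathcal P$.

**ReshufflE.** A ReshufflE model is given by a number $k\ge1$ and a graph $\mathcal H$ with $\ell$ nodes and labels in $\mathcal R\cup\{\mathit{eq}\}$, subject to condition (R2) below. An entity $e$ is represented by an $\ell\times k$ matrix $\mathbf Z_e$, with one row $\mathbf Z_e[u]$ for each node $u$. The dimension is thus $d=\ell k$. The triple $(e,r,f)$ is captured iff $\mathbf Z_e[u]\le\mathbf Z_f[v]$, entrywise, for every $r$-edge $(u,v)$ of $\mathcal H$.

The GNN starts from non-negative matrices and computes
$$\mathbf Z^{(l+1)}_f[v]=\max\Big(\{\mathbf Z^{(l)}_f[v]\}\cup\{\mathbf Z^{(l)}_e[u]\mid (e,s,f)\in\mathcal G,\ (u,s,v)\in\mathcal H\}\Big).$$

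**Rule Graphs.** In terms of languages, the conditions under which PSS call $\mathcal H$ a *rule graph* for $\mathcal P$ are as follows.

- **(R1)** Every label occurs in $\mathcal H$.
- **(R2)** No node has two incoming edges with the same label.
- **(R3)** For $r\in\mathcal R$, every $r$-edge $(u,v)$ satisfies $L_r\subseteq L_{\mathcal H}(u,v)$.
- **(R4)** For $r\in\mathcal R$, some $r$-edge $(u,v)$ satisfies $L_{\mathcal H}(u,v)\subseteq L_r$.

PSS phrase (R4) using sets of path types. To see the equivalence, pick one offending type for each $r$-edge. In an *$m$-bounded rule graph*, the inclusion in (R4) is only required for words of length at most $m+1$. The main result of PSS (their Proposition 8) is that such graphs always exist.

## 4 Constructing Models from Languages

We first reduce faithfulness to a question about regular languages. Forced triples have the following description.

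**Lemma 1.** *In a ReshufflE model, $\mathcal G$ forces $(a,r,b)$ iff $L_{\mathcal H}(u,v)\cap L_{\mathcal G}(a,b)\neq\emptyset$ for every $r$-edge $(u,v)$. A triple that is not forced is rejected by a realisation with entries in $\{0,1\}$.*

To reject a triple, we thus need an $r$-edge whose language avoids the paths from $a$ to $b$. For completeness, that language must also respect the rules.

**Definition 2.** A language $K\subseteq\mathcal R^+$ is *stable* if $xry\in K$ and $w\in L_r$ imply $xwy\in K$, for all $x,y\in\mathcal R^*$ and $r\in\mathcal R$. A family $\mathcal K$ of languages *separates* a class $\mathcal C$ if, whenever $\mathcal G\in\mathcal C$ and $\mathcal P\cup\mathcal G\not\models(a,r,b)$, some $K\in\mathcal K$ contains $r$ and is disjoint from $L_{\mathcal G}(a,b)$.

Let $K$ be regular and stable. It has finitely many residuals $x^{-1}K=\{y\mid xy\in K\}$. We build a graph $\mathcal H_K$ as follows.

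1. The set $Q$ of *states* contains each residual $x^{-1}K$ with $x\ne\varepsilon$, and two further states $\alpha$ and $\omega$. We put $\Lambda(\alpha)=K$, $\Lambda(\omega)=\{\varepsilon\}$, and $\Lambda(p)=p$ for the other states.
2. There is an *$r$-transition* from $p$ to $q$ iff $p\ne\omega$, $q\ne\alpha$ and $r\Lambda(q)\subseteq\Lambda(p)$.
3. The nodes of $\mathcal H_K$ are the pairs in $Q\times Q$. For each $q$, the nodes $(q,\cdot)$ are arranged in a directed cycle of $\mathit{eq}$-edges.
4. For each $r$-transition from $p$ to $q$, we add an $r$-edge from $(p,p)$ to $(q,p)$.

The cycles make all copies of a state interchangeable. Incoming edges can therefore be spread over the copies, as (R2) demands, without breaking (R3). We write $\alpha_K=(\alpha,\alpha)$ and $\omega_K=(\omega,\alpha)$.

**Lemma 2.** *The graph $\mathcal H_K$ satisfies (R2) and (R3), and $L_{\mathcal H_K}(\alpha_K,\omega_K)=K$. It has an $r$-edge from $\alpha_K$ to $\omega_K$ iff $r\in K$.*

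For a finite family $\mathcal K$, let $\mathcal H_{\mathcal K}$ be the disjoint union of the graphs $\mathcal H_K$. In the *one-hot initialisation*, each entity $e$ is given its own column. The matrix $\mathbf Z^{(0)}_e$ has a 1 where this column meets a row $\alpha_K$, and is 0 elsewhere.

**Proposition 1.** *Some ReshufflE model is faithful to $\mathcal P$ on $\mathcal C$ iff some finite family $\mathcal K$ of regular stable languages separates $\mathcal C$. In that case, $\mathcal H_{\mathcal K}$ yields such a model for every $k$. If $\mathcal G\in\mathcal C$ has at most $k$ entities, the GNN with one-hot initialisation converges to an embedding that captures exactly the entailed triples.*

## 5 Unbounded Inference

The next example shows why increasing $m$ in an $m$-bounded rule graph does not lead to exact reasoning.

**Example 1.** Let $\mathcal P=\{rs\to r',\ sr'\to r\}$. For each relation $t$, let $K_t$ consist of $L_t$ and all words of length at least $m+2$. These languages are cofinite and stable, so the union of the graphs $\mathcal H_{K_t}$ is an $m$-bounded rule graph. Now consider
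$$\mathcal G=\{(a,s,a'),(a',s,a),(a,r,b),(b,s,b'),(b',s,b)\}.$$
The paths from $a$ to $b'$ have the types $s^{2i}rs^{2j+1}$, so $(a,r,b')$ is not entailed. However, the language of every $r$-edge contains all words of length at least $m+2$, by equation (2) in Appendix A. The triple is thus forced, for every $m$.

Write $\mathcal S_m$ for the class of KGs in which no simple path has more than $m$ edges. These KGs may be arbitrarily large and may contain cycles. Write $\mathcal N_n$ for the class of KGs with at most $n$ entities. Our main result is the following.

**Proposition 2.** *Let $\mathcal P$ be any set of closed path rules.*

1. *For every $m$, some ReshufflE model is faithful to $\mathcal P$ on $\mathcal S_m$.*
2. *For every $n$, some ReshufflE model with $\ell\le n^2(2^n+2)^2\,2^{|\mathcal R|n^2}$ is faithful to $\mathcal P$ on $\mathcal N_n$.*

*On each KG from the respective class, the GNN with one column per entity and one-hot initialisation converges to an embedding that captures exactly the entailed triples.*

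The idea is to take the separating languages from the KGs, rather than by unfolding the rules. In a deductively closed KG, the words that do *not* label a path from $a$ to $b$ form a regular stable language. For both classes, finitely many of these languages suffice.

The main result of PSS follows from the first part. Given $r$, join two entities by a separate path for each non-empty word outside $L_r$ of length at most $m+1$. This KG belongs to $\mathcal S_{m+1}$, so some separating language $K$ contains $r$ and none of these words. The edge $(\alpha_K,\omega_K)$ then witnesses the bounded version of (R4). Our graph for $\mathcal S_{m+1}$ is therefore an $m$-bounded rule graph.

### 5.1 Optimality

One might hope that richer regions would allow for much smaller embeddings. The following result rules this out.

**Proposition 3.** *Let $|\mathcal R|\ge10$. There is a set $\mathcal P$ of closed path rules, with at most three atoms per body, such that the following holds for every $d$-dimensional embedding $\eta$ with closed convex regions.*

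1. *If $\eta$ is faithful to $\mathcal P$ on $\mathcal N_n$, with $n\ge6$, then $d\ge2^{qh^2}$, where $q=\lfloor|\mathcal R|/2\rfloor-4$ and $h=\lfloor(n-2)/4\rfloor$.*
2. *If $\eta$ is faithful to $\mathcal P$ on $\mathcal S_m$, then $d$ is at least a tower of twos of height $\Omega(\log m)$.*

The worst-case dimension for exact reasoning with $n$ entities is thus
$$2^{\Theta(|\mathcal R|n^2)},$$
for ReshufflE and for arbitrary closed convex regions alike. The lower bound covers all polytopes, as well as the variants of ReshufflE with softmax weights, inverse triples or bias terms. For $\mathcal S_m$, no elementary bound is possible, although we do not determine the exact growth rate.

The proof uses a family of KGs, in each of which certain paths either swap two entities or leave them in place. Closedness and convexity turn these paths into commuting linear maps. Each KG contributes a common eigenvector with its own pattern of eigenvalues, and hence needs a dimension of its own. Convexity alone would not be enough:

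**Proposition 4.** *For every set $\mathcal P$ of closed path rules and every $n$, some embedding of dimension $n+2$ with convex, but not necessarily closed, regions is faithful to $\mathcal P$ on $\mathcal N_n$.*

### 5.2 Regular Rule Bases

We now ask when one model can serve all KGs. To compare ReshufflE with other convex models, we consider embeddings that reject triples by a fixed margin.

**Definition 3.** A complete embedding $\eta$ *captures $\mathcal P$ with margin $\delta>0$* if the following holds whenever $\mathcal P\cup\mathcal G\not\models(a,r,b)$. There is a realisation $\tau$ of $\mathcal G$ in $[0,1]^d$ such that $\tau(a)\oplus\tau(b)$ has distance at least $\delta$ from $\eta(r)$ in the maximum norm.

**Proposition 5.** *For a set $\mathcal P$ of closed path rules, the following are equivalent.*

1. *The language $L_r$ is regular for every $r\in\mathcal R$.*
2. *There is a rule graph for $\mathcal P$.*
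3. *Some ReshufflE model is faithful to $\mathcal P$ on all KGs.*
4. *Some embedding with convex regions captures $\mathcal P$ with a positive margin.*

PSS proved that (2) implies (1) and (3), and established (2) for acyclic and left-regular rule bases. Proposition 5 closes the gap between their necessary and their sufficient conditions. For instance, it applies to all inverse-free role inclusions that are allowed in $\mathcal{SROIQ}$, where transitivity, left recursion and right recursion can be combined.

The margin in (4) cannot be dropped.

**Proposition 6.** *Let $\mathcal P=\{srt\to r,\ sr\to r\}$, so that $L_r=\{s^irt^j\mid i\ge j\}$ is not regular. Some 8-dimensional embedding with polyhedral regions is faithful to $\mathcal P$ on all KGs over $\{r,s,t\}$.*

## 6 Beyond Closed Path Rules

An intersection rule has the form $r_1(X,Y)\wedge r_2(X,Y)\to r_3(X,Y)$. PSS left open whether bounded inference can be captured for arbitrary combinations of closed path, hierarchy and intersection rules. The answer is negative. Our example adapts the averaging argument that Gutiérrez-Basulto and Schockaert (2018) used for disjointness constraints.

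**Example 2.** Let $\mathcal P$ consist of the above intersection rule and $s\,r_3\,t\to r$. For $\sigma\in\{0,1\}$, let $\mathcal G_\sigma$ contain the triples
$$(a,s,e_i),\quad(e_i,r_1,f_i),\quad(e_i,r_2,f_{i+\sigma}),\quad(f_i,t,b)\qquad(i\in\{0,1\}),$$
with addition modulo 2. The triple $(a,r,b)$ follows from $\mathcal G_0$ in two steps. It does not follow from $\mathcal G_1$, where no rule applies.

**Proposition 7.** *For every embedding with convex regions, if $\mathcal G_0$ forces $(a,r,b)$ then so does $\mathcal G_1$. Moreover, for every ReshufflE model and every initialisation, the GNN computes the same matrices for $a$ and $b$ on both KGs, in every layer.*

The difficulty arises because the conclusion of an intersection rule is used inside a path. If this is excluded, the three kinds of rules can be combined.

**Proposition 8.** *Let $\mathcal R$ be partitioned into $\mathcal R_0$ and $\mathcal R_1$. Let $\mathcal P_0$ be a set of closed path rules with bodies over $\mathcal R_0$, and $\mathcal P_1$ a set of hierarchy and intersection rules with heads in $\mathcal R_1$. Then Proposition 2 holds for $\mathcal P=\mathcal P_0\cup\mathcal P_1$.*

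## 7 Conclusions

Ordering constraints suffice for exact, unbounded reasoning with arbitrary closed path rules, provided that the simple paths of the KG are bounded. Without such a bound, they suffice precisely for the regular rule bases. In two respects, more general convex regions offer no advantage. Closed convex regions need the same worst-case dimension, up to the constant in the exponent, and convex regions with a margin capture no additional rule bases.

These results concern expressivity only, and the worst-case models are far too large to be trained. It remains open which non-regular rule bases can be captured by polyhedra when the margin may vanish.

## Appendix A: Constructing Models from Languages

**Proof of Lemma 1.** Form the *product graph* on the pairs $(e,u)$ of an entity and a node of $\mathcal H$. It has an arc from $(e,u)$ to $(f,v)$ whenever $(e,s,f)\in\mathcal G$ and $(u,s,v)\in\mathcal H$ for some $s\in\mathcal R\cup\{\mathit{eq}\}$. The $\mathit{eq}$-triples of $\mathcal G$ are exactly the loops. Hence $(f,v)$ is reachable from $(e,u)$ iff $L_{\mathcal G}(e,f)\cap L_{\mathcal H}(u,v)\neq\emptyset$.

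An embedding realises $\mathcal G$ iff each column is non-decreasing along the arcs. If $(b,v)$ is reachable from $(a,u)$ for every $r$-edge $(u,v)$, then $(a,r,b)$ is therefore forced. Otherwise, take an $r$-edge for which this fails. In every column, assign 1 to the pairs reachable from $(a,u)$ and 0 to all other pairs. This realises $\mathcal G$ and rejects $(a,r,b)$. ∎

**Proof of Lemma 2.** The node $(q,p)$ has one incoming $\mathit{eq}$-edge, and an incoming $r$-edge can only come from $(p,p)$. This gives (R2).

Because of the cycles, the types of the paths from any copy of $p$ to any copy of $q$ are the words that label sequences of transitions from $p$ to $q$. We claim that for $p\neq\omega$, $q\ne\alpha$ and $w\in\mathcal R^+$,
$$w\text{ labels a sequence of transitions from }p\text{ to }q\iff w\Lambda(q)\subseteq\Lambda(p).\tag{2}$$
From left to right, we compose the inclusions that define the transitions. For the converse, let $w=r_1\cdots r_j$. We pass through the states $(r_1\cdots r_i)^{-1}\Lambda(p)$ for $1\le i<j$, which are residuals of $K$ by non-empty words. The first $j-1$ transitions exist by the definition of residuals. The last exists because $w\Lambda(q)\subseteq\Lambda(p)$.

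Taking $p=\alpha$ and $q=\omega$ gives the claims about $\alpha_K$ and $\omega_K$. For (R3), consider an $r$-transition from $p$ to $q$, and write $\Lambda(p)=x^{-1}K$ with $x\in\mathcal R^*$. Then $xry\in K$ for all $y\in\Lambda(q)$. For $w\in L_r$, stability gives $w\Lambda(q)\subseteq\Lambda(p)$, and (2) applies. ∎

**Proof of Proposition 1.** Suppose that $\mathcal K$ separates $\mathcal C$. The model of $\mathcal H_{\mathcal K}$ is complete by (1), (R3) and Lemma 1. Suppose that $(a,r,b)$ is not entailed from $\mathcal G\in\mathcal C$, and choose $K$ as in Definition 2. Then $(\alpha_K,\omega_K)$ is an $r$-edge whose language avoids $L_{\mathcal G}(a,b)$. The triple is thus not forced.

The GNN only changes entries from 0 to 1, so it converges. Its limit realises $\mathcal G$ and hence captures all entailed triples. In the column of $a$, the entries equal to 1 in the component $\mathcal H_K$ are those of the pairs reachable from $(a,\alpha_K)$. These include $(a,\alpha_K)$ but not $(b,\omega_K)$. The limit therefore rejects $(a,r,b)$.

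Conversely, suppose that the model of $\mathcal H$ is faithful on $\mathcal C$. Applying completeness and Lemma 1 to a single simple path of type $w\in L_r$ gives (R3). The regular languages $L_{\mathcal H}(u,v)\setminus\{\varepsilon\}$ are then stable, since an $r$-edge on a path can be replaced by a path of any type in $L_r$. By Lemma 1, they separate $\mathcal C$. ∎

## Appendix B: Unbounded Inference

Let $\mathcal G^*$ be obtained from $\mathcal G$ by adding all entailed triples, and define
$$K(\mathcal G,a,b)=\mathcal R^+\setminus L_{\mathcal G^*}(a,b).$$

**Lemma 3.** *The language $K=K(\mathcal G,a,b)$ is regular, stable and disjoint from $L_{\mathcal G}(a,b)$. It contains $r$ iff $(a,r,b)$ is not entailed. If $\mathcal G$ has $n$ entities, $\mathcal H_K$ has at most $(2^n+2)^2$ nodes.*

*Proof.* For $x\ne\varepsilon$, the residual $x^{-1}K$ depends only on the set of entities reached from $a$ by paths of type $x$ in $\mathcal G^*$. This gives regularity and the size bound. If $xwy\in L_{\mathcal G^*}(a,b)$ with $w\in L_r$, then $xry\in L_{\mathcal G^*}(a,b)$, because $\mathcal G^*$ is deductively closed. Stability is the contrapositive. The other claims follow from the definition. ∎

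For a set $F$ of entities, put $L_{\mathcal G}(a,F)=\bigcup_{b\in F}L_{\mathcal G}(a,b)$. Let $\mathcal F_m$ be the family of all languages $L_{\mathcal G}(a,F)$ for which every simple path starting in $a$ has at most $m$ edges.

**Lemma 4.** *The family $\mathcal F_m$ is finite.*

*Proof.* Let $\Gamma\subseteq\mathcal R$ be the set of labels of the loops at $a$. If $m=0$, the language is $\emptyset$ or $\Gamma^*$.

For $m>0$, let $\mathcal G'$ be obtained by deleting $a$. For $s\in\mathcal R$ and a set $F'$ of entities of $\mathcal G'$, define
$$M(s,F')=\bigcup\{L_{\mathcal G'}(e,F')\mid(a,s,e)\in\mathcal G,\ e\ne a\}.$$
A simple path from such an $e$ in $\mathcal G'$ extends to a simple path from $a$ in $\mathcal G$. Each language in the union thus belongs to $\mathcal F_{m-1}$. By induction, there are finitely many possibilities for $M(s,F')$.

Let $F_t=\{e\ne a\mid(e,t,a)\in\mathcal G\}$. Cutting paths at their visits to $a$ gives
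$$L_{\mathcal G}(a,F)=\Big(\Gamma\cup\bigcup_{s,t\in\mathcal R}s\,M(s,F_t)\,t\Big)^*\Big(O\cup\bigcup_{s\in\mathcal R}s\,M(s,F\setminus\{a\})\Big),$$
where $O=\{\varepsilon\}$ if $a\in F$ and $O=\emptyset$ otherwise. The right-hand side takes finitely many values. ∎

**Proof of Proposition 2.** By Proposition 1, it suffices to find finite separating families.

For part 1, Lemma 4 shows that the KGs in $\mathcal S_m$ give rise to finitely many languages $L_{\mathcal G}(a,b)$. For each of them, choose one representative $(\mathcal G',a',b')$ and put $K(\mathcal G',a',b')$ in $\mathcal K$. Suppose that $(a,r,b)$ is not entailed from $\mathcal G\in\mathcal S_m$, and take the representative with $L_{\mathcal G'}(a',b')=L_{\mathcal G}(a,b)$. By (1), the triple $(a',r,b')$ is not entailed from $\mathcal G'$. By Lemma 3, the language $K(\mathcal G',a',b')$ contains $r$ and avoids $L_{\mathcal G}(a,b)$.

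For part 2, we may rename entities and add isolated ones, so that the entity set is $\{1,\dots,n\}$. There are at most $n^22^{|\mathcal R|n^2}$ choices of $(\mathcal G,a,b)$. We take all the languages $K(\mathcal G,a,b)$ and apply Lemma 3. ∎

### B.1 Optimality

Fix an embedding $\eta$. For $w=r_1\cdots r_p\in\mathcal R^+$, write $\mathbf x\xrightarrow{w}\mathbf y$ if there are vectors $\mathbf x=\mathbf x_0,\dots,\mathbf x_p=\mathbf y$ with $\mathbf x_i\oplus\mathbf x_i\in\eta(\mathit{eq})$ for $0\le i\le p$, and $\mathbf x_{i-1}\oplus\mathbf x_i\in\eta(r_i)$ for $1\le i\le p$. We use three immediate facts.

- **(P1)** If $\tau$ realises $\mathcal G$ and $w\in L_{\mathcal G}(e,f)$, then $\tau(e)\xrightarrow{w}\tau(f)$.
- **(P2)** If the regions are convex, then so is the set of pairs with $\mathbf x\xrightarrow{w}\mathbf y$.
- **(P3)** If $\eta$ is complete, $w\in L_r$ and $\mathbf x\xrightarrow{w}\mathbf y$, then $\mathbf x\xrightarrow{r}\mathbf y$.

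Let $\Sigma=\{\mathit{next},s_1,\dots,s_q\}$. We use the relations in $\Sigma\cup\{\mathit{in},\mathit{out}\}$, a separate relation $\bar x$ for each of these, and two relations $r$ and $\mathit{sim}$. This makes $2q+8\le|\mathcal R|$ relations. The rule base $\mathcal P$ consists of
$$\overline{\mathit{in}}\;\mathit{sim}\;\mathit{in}\to r,\qquad \bar x\,r\,x\to r\ \ (x\in\Sigma),\qquad\overline{\mathit{out}}\;r\;\mathit{out}\to\mathit{sim},\qquad\mathit{sim}\;\mathit{sim}\to\mathit{sim}.$$
Let $W=\mathit{in}\,\Sigma^*\mathit{out}$. For $w=x_1\cdots x_p\in W$, put $\bar w=\bar x_p\cdots\bar x_1$. Then $\bar w\,\mathit{sim}\,w\in L_{\mathit{sim}}$. Below, $\beta$ ranges over $\{0,1\}$ and bits are added modulo 2.

**Lemma 5.** *Let $I$ be a finite set, with a word $w_\kappa\in W$ for each $\kappa\in I$. Suppose that for every $A:I\to\{0,1\}$ we have a KG $\mathcal G_A$, with distinct entities $c_0$ and $c_1$, such that:*

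- ***(G1)** its only triples labelled $r$ or $\mathit{sim}$ are the two loops $(c_\beta,\mathit{sim},c_\beta)$;*
- ***(G2)** $w_\kappa\in L_{\mathcal G_A}(c_\beta,c_{\beta+A(\kappa)})$ and $\bar w_\kappa\in L_{\mathcal G_A}(c_{\beta+A(\kappa)},c_\beta)$, for all $\kappa$ and $\beta$;*
- ***(G3)** if $w\in W$, $\bar w\in L_{\mathcal G_A}(e,c_\beta)$ and $w\in L_{\mathcal G_A}(c_\beta,f)$, then $e=f\in\{c_0,c_1\}$.*

*If $\eta$ has closed convex regions and is faithful to $\mathcal P$ on these KGs, then $d\ge2^{|I|}$.*

*Proof.* **Step 1: the triple $(c_0,\mathit{sim},c_1)$ is not entailed.** Otherwise, take the first triple $(e,\mathit{sim},f)$ in a derivation that is not one of the two loops. Transitivity produces nothing new from these loops, so the triple comes from the third rule. Unfolding the $r$-triples on which it depends gives $\beta$ and $w\in W$ as in the premise of (G3). The triple is then one of the two loops, a contradiction.

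We can thus fix, for each $A$, a realisation $\tau_A$ of $\mathcal G_A$ that rejects $(c_0,\mathit{sim},c_1)$.

**Step 2: mixing the realisations.** Let $U$ be a real vector space with a basis vector $\mathbf 1_{A,\beta}$ for each pair $(A,\beta)$. Let $\Delta$ be the convex hull of this basis. Define linear maps $\pi:U\to\mathbb R^d$ and $T_\kappa:U\to U$ by
$$\pi(\mathbf 1_{A,\beta})=\tau_A(c_\beta),\qquad T_\kappa\mathbf 1_{A,\beta}=\mathbf 1_{A,\beta+A(\kappa)}.$$
By (G1), (G2), (P1) and (P2), every $\mu\in\Delta$ satisfies
$$\pi(\mu)\xrightarrow{\mathit{sim}}\pi(\mu),\qquad\pi(\mu)\xrightarrow{w_\kappa}\pi(T_\kappa\mu),\qquad\pi(T_\kappa\mu)\xrightarrow{\bar w_\kappa}\pi(\mu).\tag{3}$$

For $\mu,\nu\in\Delta$, write $\mu\approx\nu$ if both $\pi(\mu)\oplus\pi(\nu)$ and $\pi(\nu)\oplus\pi(\mu)$ lie in $\eta(\mathit{sim})$. This relation is symmetric, and it is closed and convex as a subset of $\Delta\times\Delta$. By (3), it holds whenever $\pi(\mu)=\pi(\nu)$. It is transitive by (P3) and the last rule.

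If $\mu\approx\nu$, then (3) gives $\pi(T_\kappa\mu)\xrightarrow{\bar w_\kappa\,\mathit{sim}\,w_\kappa}\pi(T_\kappa\nu)$, and likewise with $\mu$ and $\nu$ exchanged. Hence $T_\kappa\mu\approx T_\kappa\nu$ by (P3).

**Step 3: cancellation.** Let
$$V=\{\lambda(\nu-\mu)\mid\lambda\ge0,\ \mu\approx\nu\}.$$
By symmetry and convexity of $\approx$, this is a linear subspace. By Step 2, it is invariant under every $T_\kappa$. We claim that $\mu\approx\nu$ holds for all $\mu,\nu\in\Delta$ with $\nu-\mu\in V$.

Write $\nu-\mu=\lambda(\nu'-\mu')$ with $\mu'\approx\nu'$. For $N\ge1$ and $0\le i\le N$, put
$$z_i=\frac{(N-i)\mu+i\nu+\lambda\mu'}{N+\lambda}\in\Delta.$$
For $i<N$, we then have
$$z_{i+1}=\frac{(N-i)\mu+i\nu+\lambda\nu'}{N+\lambda}.$$
The pair $(z_i,z_{i+1})$ is thus a convex combination of $(\mu,\mu)$, $(\nu,\nu)$ and $(\mu',\nu')$, so $z_i\approx z_{i+1}$. Transitivity gives $z_0\approx z_N$. As $N\to\infty$, these points tend to $\mu$ and $\nu$. The claim follows by closedness.

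**Step 4: counting dimensions.** Put $\mathbf v_A=\mathbf 1_{A,1}-\mathbf 1_{A,0}$, so that $T_\kappa\mathbf v_A=(-1)^{A(\kappa)}\mathbf v_A$. If $d<2^{|I|}$, some non-zero $\mathbf y=\sum_A\gamma_A\mathbf v_A$ satisfies $\pi(\mathbf y)=0$.

The coordinates of $\mathbf y$ sum to 0. Normalising its positive and negative parts gives $\mathbf y=\lambda(\nu-\mu)$, with $\lambda>0$, $\mu,\nu\in\Delta$ and $\pi(\mu)=\pi(\nu)$. Hence $\mathbf y\in V$.

Choose $A$ with $\gamma_A\ne0$. The map
$$\prod_{\kappa\in I}\tfrac12\big(\mathrm{Id}+(-1)^{A(\kappa)}T_\kappa\big)$$
preserves $V$, fixes $\mathbf v_A$, and sends every other $\mathbf v_B$ to 0. Applying it to $\mathbf y$ shows that $\mathbf v_A\in V$. By Step 3, we get $\mathbf 1_{A,0}\approx\mathbf 1_{A,1}$. Thus $\tau_A$ captures $(c_0,\mathit{sim},c_1)$, contrary to its choice. ∎

**Proof of Proposition 3, part 1.** Let $I=\{1,\dots,h\}\times\{1,\dots,q\}\times\{1,\dots,h\}$ and
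$$w_{(i,g,j)}=\mathit{in}\;\mathit{next}^{\,i-1}\,s_g\,\mathit{next}^{\,j-1}\,\mathit{out}.$$
The KG $\mathcal G_A$ has the $4h+2\le n$ entities $c_\beta$, $e_{\beta,i}$ and $f_{\beta,i}$, where $1\le i\le h$. It contains the following triples:

- $(c_\beta,\mathit{in},e_{\beta,1})$ and $(f_{\beta,1},\mathit{out},c_\beta)$;
- $(e_{\beta,i},\mathit{next},e_{\beta,i+1})$ and $(f_{\beta,i+1},\mathit{next},f_{\beta,i})$, for $i<h$;
- $(e_{\beta,i},s_g,f_{\beta+A(i,g,j),j})$, for $(i,g,j)\in I$.

For each of these triples $(e,x,f)$, we add $(f,\bar x,e)$. Finally, we add the two $\mathit{sim}$-loops.

Conditions (G1) and (G2) hold by construction. A path from $c_\beta$ with a type in $W$ has type $w_\kappa$ for a unique $\kappa$, and ends in $c_{\beta+A(\kappa)}$. The barred edges are the reversals of the unbarred ones, so (G3) follows. Lemma 5 gives $d\ge2^{qh^2}$. ∎

For the second part, a *gadget* is a labelled graph with a source that has no incoming edges and a sink that has no outgoing edges. We use the same name for a gadget and for its language of source-to-sink paths. Let $N_0=1$ and $N_{j+1}=2^{N_j}$.

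**Lemma 6.** *For each $j$, there are gadgets $X_i$ and $Y_i$, for $1\le i\le N_j$, such that $X_i\cap Y_{i'}\ne\emptyset$ iff $i=i'$. They use $3j+1$ letters, and their simple paths have at most $8^j$ edges.*

*Proof.* For $j=0$, take a single edge. Given the gadgets for $N=N_j$, introduce three fresh letters $0$, $1$ and $\#$. For $B\in\{0,1\}^N$, define
$$X'_B=\#\Big(\bigcup_{i=1}^NX_i\,B_i\,X_i\,\#\Big)^*\#,\qquad Y'_B=\#\,Y_1B_1\Big(\bigcup_{i=2}^NY_{i-1}\,\#\,Y_iB_i\Big)^*Y_N\,\#\#.$$
Because the new letters are fresh, a word in $X'_B\cap Y'_{B'}$ decomposes uniquely as
$$\#\,x_1\beta_1y_1\,\#\cdots\#\,x_p\beta_py_p\,\#\#,$$
where $x_l$ and $y_l$ are words over the old letters. Membership in $X'_B$ gives indices $i_l$ with $x_l,y_l\in X_{i_l}$ and $\beta_l=B_{i_l}$. Membership in $Y'_{B'}$ and the induction hypothesis then give $i_1=1$, $i_{l+1}=i_l+1$, $i_p=N$ and $\beta_l=B'_{i_l}$. Hence $B=B'$. Conversely, if $B=B'$, we obtain a common word by taking $p=N$, $\beta_l=B_l$ and $x_l=y_l\in X_l\cap Y_l$.

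Each new language has a gadget consisting of a hub node, an entry branch, an exit branch, and a branch from the hub to itself for each term of the union. Every branch is a series of at most two old gadgets and two edges. A simple path visits the hub at most once, so it has at most $2(2\cdot8^j+2)\le8^{j+1}$ edges. ∎

**Proof of Proposition 3, part 2.** Take the gadgets of Lemma 6. Replace their letters by distinct words of length $j+1$ over $\{\mathit{next},s_1\}$, subdividing the edges accordingly. This does not change which languages intersect. Simple paths now have at most $(8^j+2)(j+1)$ edges.

Let $I=\{1,\dots,N_j\}$ and choose $w_\kappa\in\mathit{in}\,(X_\kappa\cap Y_\kappa)\,\mathit{out}$. To build $\mathcal G_A$, start from $c_0$ and $c_1$ with their $\mathit{sim}$-loops. For each $\beta$ and $\kappa$, attach fresh copies of $\mathit{in}\,Y_\kappa\,\mathit{out}$ and $\mathit{in}\,X_\kappa\,\mathit{out}$, both leading from $c_\beta$ to $c_{\beta+A(\kappa)}$. Then reverse and bar all edges of the second copy.

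Conditions (G1) and (G2) hold by construction. In (G3), the path of type $w$ traverses one copy of some $Y_\lambda$, so $f=c_{\beta+A(\lambda)}$. The path of type $\bar w$ traverses one reversed copy of some $X_\kappa$, so $e=c_{\beta+A(\kappa)}$. The middle part of $w$ lies in $X_\kappa\cap Y_\lambda$, whence $\kappa=\lambda$ and $e=f$.

A simple path visits $c_0$ and $c_1$ at most once each, so it consists of at most three pieces that each lie in a single copy. Its length is thus $2^{O(j)}$. All $\mathcal G_A$ therefore belong to $\mathcal S_m$ for some $j=\Omega(\log m)$, and Lemma 5 gives $d\ge N_{j+1}$. ∎

**Proof of Proposition 4.** Assign distinct points $\mathbf c_{\mathcal M}$ on the unit circle to the deductively closed KGs $\mathcal M$ on $\{1,\dots,n\}$. Let $\eta(\mathit{eq})$ be the whole space. For $r\in\mathcal R$, let $\eta(r)$ consist of the vectors $(\mathbf c,\mathbf x)\oplus(\mathbf c,\mathbf y)$, with $\mathbf c\in\mathbb R^2$ and $\mathbf x,\mathbf y\in\mathbb R^n$, such that one of the following holds:

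- $\mathbf c$ lies in the open unit disc;
- $\mathbf c=\mathbf c_{\mathcal M}$, and $\mathbf x$ and $\mathbf y$ are the marginals of a probability distribution on the $r$-edges of $\mathcal M$.

For fixed $\mathcal M$, the second case is the convex hull construction of Gutiérrez-Basulto and Schockaert (2018). The region is convex, since a proper convex combination of two of its points either stays above a single $\mathbf c_{\mathcal M}$ or lies above the open disc.

For completeness, note that $\mathbf c$ is constant along a rule body. If it lies in the open disc, the head holds trivially. If $\mathbf c=\mathbf c_{\mathcal M}$, the distributions for consecutive atoms have matching marginals, and can be glued into a distribution on paths of $\mathcal M$. As $\mathcal M$ is deductively closed, the endpoints of these paths give a distribution for the head.

Finally, given $\mathcal G$, map entity $i$ to $\mathbf c_{\mathcal G^*}$ together with the $i$-th unit vector. This embedding captures exactly the triples of $\mathcal G^*$ over $\mathcal R$. ∎

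### B.2 Regular Rule Bases

**Proof of Proposition 5.** *(1) implies (2).* Each $L_r$ is stable and contains $r$. For $\mathcal K=\{L_r\mid r\in\mathcal R\}$, Lemma 2 shows that $\mathcal H_{\mathcal K}$ satisfies (R1)–(R4).

*(2) implies (3).* This is Proposition 3 of PSS. It also follows from equation (1) and Lemma 1.

*(3) implies (4).* By Lemma 1, each non-entailed triple is rejected by a realisation with entries in $\{0,1\}$. The violated constraint reads $1\le0$, which gives margin $1/2$.

*(4) implies (1).* Fix $r$ and $N\ge1$. Take entities $a\neq b$, and join them by a fresh path for each word in $\mathcal R^+\setminus L_r$ of length at most $2N$. Add two entities $\bot$ and $\top$. For every $s\in\mathcal R$ and every entity $e$, including $\bot$ and $\top$, add the triples $(\bot,s,e)$ and $(e,s,\top)$. No path from $a$ to $b$ passes through $\bot$ or $\top$, so the resulting KG $\mathcal G$ does not entail $(a,r,b)$. Let $\tau$ be a realisation as in Definition 3.

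Let $C$ be the convex hull of all vectors $\tau(e)$. The set $D=C-C$ is the unit ball of a norm on its linear span. Choose a maximal subset of $C$ with pairwise distances greater than $\delta/2$ in this norm. The balls of radius $\delta/4$ around its points are disjoint and lie in a translate of $(1+\delta/4)D$. Comparing volumes, the subset has at most $c=(1+4/\delta)^d$ points. We can thus partition $C$ into at most $c$ *cells*, such that points in the same cell differ by an element of $\delta D$. Note that $c$ does not depend on $N$.

For a non-empty word $x$, let $\Phi(x)$ be the set of cells that contain some $\tau(e)$ with $x\in L_{\mathcal G}(a,e)$. We claim that for non-empty words $x,x',y$ of length at most $N$,
$$\Phi(x)=\Phi(x')\ \text{ and }\ xy\in L_r\quad\Longrightarrow\quad x'y\in L_r.\tag{4}$$

Suppose that $x'y\notin L_r$. Then some entity $f$ satisfies $x'\in L_{\mathcal G}(a,f)$ and $y\in L_{\mathcal G}(f,b)$. As $\Phi(x)=\Phi(x')$, there is an entity $e$ with $x\in L_{\mathcal G}(a,e)$ such that $\tau(e)$ and $\tau(f)$ share a cell. Hence
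$$\tau(e)+\delta\mathbf p=\tau(f)+\delta\mathbf q\qquad\text{for some }\mathbf p,\mathbf q\in C.$$
Every entity is reached from $\bot$ by a path of type $x$, and reaches $\top$ by a path of type $y$. By (P1) and (P2), we have $\tau(\bot)\xrightarrow{x}\mathbf p$ and $\mathbf q\xrightarrow{y}\tau(\top)$. Using (P2) again,
$$\frac{\tau(a)+\delta\tau(\bot)}{1+\delta}\xrightarrow{x}\frac{\tau(e)+\delta\mathbf p}{1+\delta}=\frac{\tau(f)+\delta\mathbf q}{1+\delta}\xrightarrow{y}\frac{\tau(b)+\delta\tau(\top)}{1+\delta}.$$
By (P3), the concatenation of the two outer vectors lies in $\eta(r)$. Its distance from $\tau(a)\oplus\tau(b)$ in the maximum norm is at most $\delta/(1+\delta)<\delta$. This contradiction proves (4).

Now consider finitely many non-empty words, any two of which are distinguished with respect to $L_r$ by a non-empty suffix. Choose $N$ larger than the lengths of these words and suffixes. By (4), the words have different values of $\Phi$, so there are at most $2^c$ of them. Taking the empty word and the empty suffix into account, $L_r$ has at most $2^{c+1}+1$ residuals. It is thus regular by the Myhill–Nerode theorem. ∎

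**Proof of Proposition 6.** We start with four coordinates $(p,x,q,y)$, using primes for the coordinates of the tail entity. Let $\eta(\mathit{eq})$ be the whole space, and define
$$\begin{aligned}
\eta(s):&\quad p\le p',\quad x\le x',\quad 2x-p\le x',\\
\eta(r):&\quad p\le q',\quad x\le y',\\
\eta(t):&\quad q\le q',\quad (q+y)/2\le y'.
\end{aligned}$$
Number the points along a rule body from 1. For the body $sr$, we have $p_1\le p_2\le q_3$ and $x_1\le x_2\le y_3$. For the body $srt$, we have $p_1\le q_4$ and
$$y_4\ge\frac{q_3+y_3}2\ge\frac{p_2+x_2}2\ge\frac{p_1+2x_1-p_1}2=x_1.$$
The embedding is thus complete.

Suppose that $(a,r,b)$ is not entailed from $\mathcal G$. With $\sup\emptyset=-\infty$, define
$$F(e)=\sup\{i\mid s^i\in L_{\mathcal G}(a,e)\},\qquad G(e)=\sup\{i-j\mid s^irt^j\in L_{\mathcal G}(a,e)\}.$$
Then $F(a)\ge0>G(b)$. A triple from $e$ to $f$ gives $F(f)\ge F(e)+1$ if its label is $s$, $G(f)\ge F(e)$ if its label is $r$, and $G(f)\ge G(e)-1$ if its label is $t$.

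Let $M\ge0$ be an upper bound on the finite values of $F$ and $G$. Put
$$\varphi(-\infty)=(0,0),\qquad\varphi(i)=(1,\,1+2^{\,i-M-1})\ \ (i\le M+1),\qquad\varphi(\infty)=(2,2).$$
The map $\varphi$ is monotone. Moreover, $(p,x)\mapsto(p,2x-p)$ sends $\varphi(i)$ to $\varphi(i+1)$ for $i\le M$, and $(q,y)\mapsto(q,(q+y)/2)$ sends $\varphi(i)$ to $\varphi(i-1)$. Both maps fix $\varphi(\pm\infty)$. Hence $\tau(e)=\varphi(F(e))\oplus\varphi(G(e))$ realises $\mathcal G$. It rejects $(a,r,b)$, since the $x$-coordinate of $a$ exceeds the $y$-coordinate of $b$.

To reject absent $s$-triples, we add two coordinates $u,v$, and add the constraint $u\le v'$ to $\eta(s)$. Given $(a,s,b)\notin\mathcal G$, set $u=1$ at $a$, set $v=1$ at the $s$-successors of $a$, and set everything else to 0. Two more coordinates deal with $t$ in the same way. When rejecting $r$-triples, these four coordinates are set to 0. Completeness is preserved because $s$ and $t$ are not heads of rules. ∎

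## Appendix C: Beyond Closed Path Rules

**Proof of Proposition 7.** Let $\tau$ realise $\mathcal G_1$. Replace both $\tau(e_0)$ and $\tau(e_1)$ by their midpoint, and do the same for $f_0$ and $f_1$. By convexity, the result realises $\mathcal G_0$. The vectors of $a$ and $b$ are unchanged, which proves the first claim.

For the second claim, $\mathbf Z^{(l)}_f[v]$ is the maximum of the rows $\mathbf Z^{(0)}_e[u]$ such that $(e,u)$ reaches $(f,v)$ in at most $l$ steps in the product graph. It thus depends on the KG only through the starting entities and label sequences of the paths that end in $f$. For $f\in\{a,b\}$, these are the same in $\mathcal G_0$ and $\mathcal G_1$. ∎

**Proof of Proposition 8.** Define $K=K(\mathcal G,a,b)$ as before, with $\mathcal G^*$ the closure under all of $\mathcal P$. Lemma 3 remains valid, with stability taken with respect to $\mathcal P_0$. From $\mathcal H_K$, delete all edges with labels in $\mathcal R_1$, except those from $\alpha_K$ to $\omega_K$.

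For completeness, it suffices by induction on derivations to check single rule applications. Consider a rule $w\to r$ from $\mathcal P_0$. By Lemma 2, the endpoints of each $r$-edge are joined by a path of type $w$. This path survives the deletion, because $w\in\mathcal R_0^+$.

Next, consider a rule from $\mathcal P_1$ with head $r$. A remaining $r$-edge leads from $\alpha_K$ to $\omega_K$, so $r\in K$ and $(a,r,b)\notin\mathcal G^*$. Since $\mathcal G^*$ is deductively closed, some relation $r'$ in the body satisfies $(a,r',b)\notin\mathcal G^*$. Then $r'\in K$, and there is an $r'$-edge from $\alpha_K$ to $\omega_K$. In both cases, Lemma 1 shows that the body of the rule forces its head.

The conclusions of $\mathcal P_1$ never trigger rules from $\mathcal P_0$, and the rules of $\mathcal P_1$ act on each pair of entities separately. Entailment of $(a,r,b)$ therefore still depends only on $L_{\mathcal G}(a,b)$. We can thus choose the separating families as in the proof of Proposition 2. The edges from $\alpha_K$ to $\omega_K$ are kept, and their language is still contained in $K$. Hence the arguments from the proof of Proposition 1, for non-entailed triples and for the GNN, apply unchanged. ∎
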